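# Spectral Laws for Maximum Margin Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum margin discriminant analysis (MMDA) trains a sequence of support vector machines (SVMs) with mutually orthogonal weight vectors. Core sets make each SVM cheaper, but do not tell us how many of them carry information about the labels. In this paper, we determine this number in terms of the kernel spectrum. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the kernel matrix multiplied by the regularization parameter. For every smooth convex loss, the number of features with normalized gain above $\epsilon$ is $O(\min_k k\max\{1,(\sigma_1\cdots\sigma_k/\epsilon)^{1/(2k)}\})$. For the squared hinge loss, this is optimal up to a universal constant for every prescribed sequence of eigenvalue products and every $\epsilon\le1/16$. The hinge loss and uncorrelated constraints obey different laws. When $\sigma_j\le\kappa j^{-a}$ with $a>3$, the worst-case counts for the three variants are $\Theta(\kappa^{1/a})$, $\Theta(\kappa^{2/(a+1)})$, and $\Theta(\kappa^{1/(a+2)})$, respectively.**

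***Index Terms*—Feature extraction, support vector machines (SVMs), kernel spectrum, iterative nullspace projection, conjugate gradients.**

## I. Introduction

A linear classifier supplies only one discriminant direction. A classical way to obtain more is to train again, subject to orthogonality with the directions already found. Foley and Sammon [1] did this with Fisher's criterion. Maximum margin discriminant analysis (MMDA) [2] does it with the support vector machine (SVM), and so needs no normality assumption.

Tsang, Kocsor, and Kwok [3] scaled up MMDA by solving each of its quadratic programs with a core vector machine [4]. They observed that accuracy stops improving after a few features per class, and proposed uncorrelated constraints as a topic for further study. However, their guarantees concern one quadratic program at a time. The cost of the whole procedure also depends on how many features are needed to exhaust the label information.

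The same question has since arisen in the study of neural representations. Iterative nullspace projection (INLP) [5] erases an attribute by repeatedly projecting out a trained linear classifier. With a squared-norm regularizer, this is the MMDA recursion. For a binary attribute, one well-chosen projection would suffice [6], [7], yet INLP often takes many, and their number has been read as the dimension of the attribute. Jin *et al.* [8] recently showed by examples that this number depends on the coordinates.

In this paper, we give sharp worst-case laws for this number. The main result is a closed formula in the products of the leading kernel eigenvalues. For a Gaussian kernel in fixed dimension, it gives a count polylogarithmic in the training set size $m$, whereas condition number bounds give order $\sqrt m$. We also show that the hinge loss can need polynomially more features than the squared hinge loss, and that the uncorrelated constraints of [3] need polynomially fewer.

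Section II reviews MMDA, and Section III relates it to earlier work on conjugate gradients. Section IV states the results, Section V applies them to common spectra, and Section VI concludes. All proofs are in Appendices I–VI.

We write $'$ for the transpose, $\mathbf 1$ for the vector of ones, and $\lambda_i(\cdot)$ and $s_i(\cdot)$ for the $i$th largest eigenvalue and singular value. For a nonincreasing sequence $\sigma_1,\sigma_2,\ldots\ge0$, we put $\bar\sigma_k=(\sigma_1\cdots\sigma_k)^{1/k}$.

## II. Maximum Margin Discriminant Analysis

Consider patterns $(\mathbf x_p,y_p)$, $p=1,\ldots,m$, with $y_p=\pm1$. Let $\varphi$ be the feature map, $\boldsymbol\Phi=[\varphi(\mathbf x_1),\ldots,\varphi(\mathbf x_m)]$, and $\mathbf K=\boldsymbol\Phi'\boldsymbol\Phi$. Optimal weight vectors lie in the span of the data, so the feature space can be taken to be $\mathbb R^d$. For $C>0$, the objective is

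$$F(\mathbf w)=\|\mathbf w\|^2+\min_b\Big\{b^2+C\sum_{p=1}^m\ell\big(y_p(\mathbf w'\varphi(\mathbf x_p)+b)\big)\Big\}.\tag{1}$$

The loss $\ell$ is either the hinge loss $(1-t)_+$ or a *smooth* loss. By the latter we mean a convex nonnegative function with $\ell(0)=1$ and a 2-Lipschitz derivative. Examples are the squared hinge loss $(1-t)_+^2$ used in [3], the squared loss, and the logistic loss $\log_2(1+e^{-t})$. If both classes are present, the term $b^2$ can be dropped without affecting any result below.

Starting from $V_0=\{\mathbf 0\}$, MMDA computes

$$\mathbf w_j=\arg\min_{\mathbf w\perp V_{j-1}}F(\mathbf w),\qquad V_j=\operatorname{span}\{\mathbf w_1,\ldots,\mathbf w_j\}.\tag{2}$$

For $0<\epsilon<1$, define the *gain* of the $j$th feature and the number of *informative* features by

$$\Delta_j=F(\mathbf 0)-F(\mathbf w_j),\qquad N(\epsilon)=\#\{j:\Delta_j>\epsilon Cm\}.\tag{3}$$

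We have $Cm\ge\Delta_1\ge\Delta_2\ge\cdots\ge0$, and $\Delta_j=0$ for $j>d$. Once $N(\epsilon)$ features have been projected out, no hyperplane improves on the best constant classifier by more than $\epsilon Cm$ in the objective.

From now on, $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $C\mathbf K$, followed by zeros.

## III. Conjugate Gradient Methods

### A. Dual View of MMDA

Let $F^*$ be the convex conjugate of $F$. By optimality, $F$ has a subgradient $\mathbf u_j\in V_{j-1}$ at $\mathbf w_j$, and then $\nabla F^*(\mathbf u_j)=\mathbf w_j\perp V_{j-1}$. Thus, $\mathbf u_j$ minimizes $F^*$ over the span of its earlier gradients, and $\Delta_j=F^*(\mathbf u_j)-\min F^*$.

This is the idealized nonlinear conjugate gradient method, whose analysis goes back to Nemirovski and Yudin [9] and was developed by Drori and Taylor [10]. For smooth losses, their theory yields $N(\epsilon)=O(\sqrt{1+\sigma_1}\log(2/\epsilon))$. This bound uses only the largest eigenvalue.

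### B. Bounds That Use the Whole Spectrum

For quadratic objectives, much more is known. The effect of outlying eigenvalues was studied in [11], and superlinear convergence in [12]–[14]. In particular, Moret [13] bounded the residuals of a linear solver by products of singular values.

Beyond quadratics, Liu *et al.* [15] designed spectrum-adaptive methods for functions with Lipschitz Hessians. Kuruzov *et al.* [16] proved fast local convergence of subspace methods when a Lipschitz Hessian is a multiple of the identity plus a low-rank term near the minimizer. These results do not cover the SVM, whose Hessian jumps when the set of support vectors changes.

Our argument uses no second derivatives. It combines two existing ideas. One is the summation of orthogonal gradients [9]. The other is the comparison of a triangular determinant with a volume, used for greedy approximation in [17] and [18]. The new step is to apply this comparison to blocks of features, in such a way that the resulting ratios telescope.

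## IV. The Number of Informative Features

The upper bounds below hold for every training set and kernel. The lower bounds use the linear kernel and hold for any prescribed $C$.

### A. Smooth Losses

Define

$$\Psi_\sigma(\epsilon)=\min_{k\ge1}\;k\max\Big\{1,\Big(\frac{\sigma_1\cdots\sigma_k}{\epsilon}\Big)^{1/(2k)}\Big\}.\tag{4}$$

*Theorem 1:* For a smooth loss and all integers $k,n\ge1$,

$$\Delta_{2k(n+1)+1}\le\Big(\frac{4\bar\sigma_k}{n^2}\Big)^{2k}\Delta_1.\tag{5}$$

Consequently, $N(\epsilon)\le8\Psi_\sigma(\epsilon)$.

The proof is in Appendix II. The case $k=1$ gives the usual square-root dependence on $\sigma_1$. The case $n=1$ gives global superlinear convergence as the eigenvalues decay. The next theorem shows that the best choice between these extremes is optimal.

*Theorem 2:* Let $\tau_1\ge\tau_2\ge\cdots\ge0$ and $0<\epsilon\le1/16$. There is a training set with $\bar\sigma_k\le\bar\tau_k$ for all $k$ on which the squared hinge loss gives

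$$N(\epsilon)\ge\lfloor\Psi_\tau(\epsilon)/50\rfloor.$$

The proof is in Appendix III. Hence, over all training sets whose eigenvalue products are bounded by those of $\tau$, the largest value of $N(\epsilon)$ lies between $\lfloor\Psi_\tau(\epsilon)/50\rfloor$ and $8\Psi_\tau(\epsilon)$. No regularity of $\tau$ is needed.

### B. Hinge Loss

The standard SVM obeys a different law.

*Theorem 3:* For the hinge loss and all integers $k,n\ge1$,

$$\Delta_{kn}\le\frac{2Cm}{n^2}\sqrt{\frac{\sigma_1\bar\sigma_k}{k}}.\tag{6}$$

Conversely, fix $a>0$. For all large $\kappa$, there is a training set with $\sigma_j\le\kappa j^{-a}$ for all $j$ and

$$N(1/16)=\begin{cases}\Omega\big(\kappa^{2/(\max\{a,3\}+1)}\big),&a\ne3,\\ \Omega\big(\kappa^{1/2}\log^{-1/4}\kappa\big),&a=3.\end{cases}$$

The proof is in Appendix IV. The difference comes from patterns that lie exactly on the margin. Their multipliers can change substantially between consecutive features at almost no cost in the objective, which smoothness forbids.

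### C. Uncorrelated Constraints

Following the proposal in [3, Sec. VI], replace the constraint in (2) by

$$\mathbf w_q'\boldsymbol\Phi\boldsymbol\Phi'\mathbf w=0,\qquad q=1,\ldots,j-1,\tag{7}$$

and keep the definitions in (3).

*Theorem 4:* Under (7), with a smooth loss or the hinge loss,

$$N(\epsilon)\le6\min_{k\ge1}\big(k+\sqrt{\sigma_k/\epsilon}\big).\tag{8}$$

Conversely, for any $\tau_1\ge\tau_2\ge\cdots\ge0$, there is a training set with $\sigma_j\le\tau_j$ for all $j$ on which the squared hinge loss gives

$$N(1/16)\ge\Big\lfloor\frac1{90}\min_{k\ge1}\big(k+\sqrt{\tau_k}\big)\Big\rfloor.$$

The proof is in Appendix V. Here, each large eigenvalue costs only a constant number of features, whatever its size. This is the form familiar from linear systems with large outlying eigenvalues [11], [15].

### D. Approximate Solvers

Large-scale implementations solve each step approximately, and every error changes all later constraints. Suppose that step $j$ returns $\tilde{\mathbf w}_j\perp V_{j-1}$, where now $V_j=\operatorname{span}\{\tilde{\mathbf w}_1,\ldots,\tilde{\mathbf w}_j\}$. We still denote the exact minimizer on $V_{j-1}^\perp$ by $\mathbf w_j$ and use (3). Thus, $\Delta_j$ is the gain that actually remains after $j-1$ approximate steps.

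*Theorem 5:* Let the loss be smooth, and let $\Psi^+$ be (4) with each $\sigma_i$ replaced by $1+\sigma_i$. If every step satisfies

$$F(\tilde{\mathbf w}_j)-F(\mathbf w_j)\le\frac{\Delta_j}{6(1+\sigma_1)\Psi^+},\tag{9}$$

then $N(\epsilon)\le10\Psi^+$.

The proof is in Appendix VI. The same relative tolerance therefore suffices at every step, whether or not the computed features stay close to those of exact MMDA.

## V. Examples

### A. Polynomially Decaying Spectra

Suppose that $\lambda_j(\mathbf K/m)\le j^{-a}$ for a fixed $a>0$, so that $\sigma_j\le\kappa j^{-a}$ with $\kappa=Cm$. Then $\bar\sigma_k\le e^a\kappa k^{-a}$. The upper bounds in Table I follow from Theorem 1, from (6) with $k=1$ or $n=1$, and from (8).

For the first lower bound, apply Theorem 2 with $\tau_j=\kappa(ej)^{-a}$. The resulting training set has $\sigma_j\le\bar\sigma_j\le\bar\tau_j\le\kappa j^{-a}$, as required. The other two follow directly from Theorems 3 and 4.

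**TABLE I.** Worst-case order of $N(\epsilon)$ for $\sigma_j\le\kappa j^{-a}$ and fixed $\epsilon\le1/16$

| Loss | Constraints | General $a$ | $a=1$ | $a=5$ |
|---|---|---|---|---|
| squared hinge | orthogonal | $\kappa^{1/\max\{a,2\}}$ | $\kappa^{1/2}$ | $\kappa^{1/5}$ |
| hinge ($a\ne3$) | orthogonal | $\kappa^{2/(\max\{a,3\}+1)}$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| squared hinge | uncorrelated | $\kappa^{1/(a+2)}$ | $\kappa^{1/3}$ | $\kappa^{1/7}$ |

For the first row, (4) also gives the dependence on $\epsilon$. Let $\ln16\le\ln(1/\epsilon)\le\kappa^{1/a}$. When $a<2$, the count is $\Theta(\sqrt\kappa\ln^{1-a/2}(1/\epsilon))$. When $a\ge2$, it is $\Theta(\kappa^{1/a})$ throughout this range.

### B. Gaussian Kernel

Consider the kernel $\exp(-\|\mathbf x-\mathbf z\|^2/\beta)$ on $\{\mathbf x\in\mathbb R^p:\|\mathbf x\|\le R\}$, with $p$, $R$, and $\beta$ fixed, and put $\rho=2R^2/\beta$. Expand the factor $\exp(2\mathbf x'\mathbf z/\beta)$ in its power series. The terms of degree below $q$ have total rank at most $q^p$. The remainder is positive semidefinite, with diagonal at most $\rho^q/q!$. Hence,

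$$\sigma_1\le Cm,\qquad\sigma_{q^p+1}\le Cm\,\rho^q/q!.$$

For $Cm\ge1$, choose $q$ with $\rho^q/q!\le(\epsilon/(2Cm))^4$. Then $\bar\sigma_k\le\epsilon^2/(4Cm)$ for $k=2q^p$. Theorems 1, 3, and 4 all give

$$N(\epsilon)=O\Big(\Big(\frac{\log(Cm/\epsilon)}{\log\log(Cm/\epsilon)}\Big)^p\Big)$$

as $Cm/\epsilon\to\infty$. In contrast, $\sigma_1$ is of order $Cm$, so the bound of Section III-A grows as $\sqrt{Cm}$.

## VI. Conclusion

We have determined, up to universal constants, how many informative features MMDA with the squared hinge loss can have under given bounds on the products of the kernel eigenvalues. The upper bound holds for every smooth loss and applies equally to INLP. Replacing the loss by the hinge loss, or the constraints by uncorrelated ones, changes the worst-case exponent.

These results concern the training objective, and a particular data set may need far fewer features than the worst case. The lower bounds in Theorems 3 and 4 match the upper bounds only for fixed $\epsilon$. For the hinge loss, a gap of $\log^{1/4}\kappa$ remains at $a=3$.

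## Appendix I: Basic Lemmas

Let $\mathbf A=\sqrt C\,\boldsymbol\Phi$, so that $s_i(\mathbf A)^2=\sigma_i$, and let $D_j=\Delta_j-\Delta_{j+1}$. In every variant, $\mathbf w_j$ minimizes $F$ over a subspace $\mathcal E_j$, with $\mathcal E_1\supseteq\mathcal E_2\supseteq\cdots$. We append $\mathcal E_\infty=\{\mathbf 0\}$, for which $\mathbf w_\infty=\mathbf 0$ and $\Delta_\infty=0$.

*Lemma 1:* There are vectors $\mathbf g_j=\mathbf A\boldsymbol\zeta_j$ with $\mathbf g_j-\mathbf w_j\perp\mathcal E_j$ such that the following hold.

(a) For $i<j\le\infty$, we have $\Delta_i-\Delta_j\ge\|\mathbf w_i-\mathbf w_j\|^2$. For a smooth loss, $\|\boldsymbol\zeta_i-\boldsymbol\zeta_j\|^2$ can be added to the right side.

(b) For $i<j\le\infty$, we have $2(\mathbf g_j-\mathbf w_j)'\mathbf w_i\ge\Delta_i-\Delta_j+\|\mathbf w_i-\mathbf w_j\|^2$.

(c) Each $\|\boldsymbol\zeta_j\|^2$ is at most $Cm/4$ for the hinge loss, and at most $Cm$ for a smooth loss.

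*Proof:* Let $b_j$ be the optimal bias for $\mathbf w_j$, and $t_{jp}=y_p(\mathbf w_j'\varphi(\mathbf x_p)+b_j)$. Optimality gives $\alpha_{jp}\in-\partial\ell(t_{jp})$ with

$$2b_j=C\sum_p\alpha_{jp}y_p,\qquad\frac C2\sum_p\alpha_{jp}y_p\varphi(\mathbf x_p)-\mathbf w_j\perp\mathcal E_j.$$

Put $\zeta_{jp}=\sqrt C\alpha_{jp}y_p/2$. For any $i$ and $j$,

$$\ell(t_{ip})\ge\ell(t_{jp})-\alpha_{jp}(t_{ip}-t_{jp}).\tag{10}$$

Multiply by $C$, sum over $p$, and add $b_i^2\ge b_j^2+2b_j(b_i-b_j)$ and the expansion of $\|\mathbf w_i\|^2$ about $\mathbf w_j$. The terms in $b_i-b_j$ cancel. Since $(\mathbf w_j-\mathbf g_j)'\mathbf w_j=0$, we obtain

$$F(\mathbf w_i)\ge F(\mathbf w_j)+2(\mathbf w_j-\mathbf g_j)'\mathbf w_i+\|\mathbf w_i-\mathbf w_j\|^2.$$

For $i<j$, this is (b). With the indices exchanged, the linear term vanishes and we get (a). For a smooth loss, (10) holds with a surplus of at least $(\alpha_{ip}-\alpha_{jp})^2/4$ [19, Th. 2.1.5], which gives the additional term.

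For (c), the hinge loss has $0\le\alpha_{jp}\le1$. A smooth loss satisfies $0\le\ell(t_{jp}+\alpha_{jp}/2)\le\ell(t_{jp})-\alpha_{jp}^2/4$, so $\|\boldsymbol\zeta_j\|^2\le F(\mathbf w_j)\le Cm$. ■

*Lemma 2:* Let $\mathbf B$ be a matrix and $\mathbf h_l=\mathbf B\mathbf z_l$ for $l=1,\ldots,k$. If each $U_l$ is a subspace containing $\mathbf h_1,\ldots,\mathbf h_{l-1}$, then

$$\prod_{l=1}^k\operatorname{dist}(\mathbf h_l,U_l)^2\le\prod_{l=1}^ks_l(\mathbf B)^2\prod_{l=1}^k\|\mathbf z_l\|^2.$$

*Proof:* By Gram–Schmidt, the left side is at most the squared volume of the parallelepiped spanned by the $\mathbf h_l$. The map $\mathbf B$ multiplies $k$-dimensional volumes by at most $s_1(\mathbf B)\cdots s_k(\mathbf B)$. The volume spanned by the $\mathbf z_l$ is at most $\prod_l\|\mathbf z_l\|$. ■

*Lemma 3:* If $X_0>X_1>\cdots>X_n>0$ with $n\ge1$, then

$$\sum_{r=0}^{n-1}\frac{X_r^2}{X_r-X_{r+1}}\ge\frac{n^2}{1/X_n-1/X_0}\ge n^2X_n.$$

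*Proof:* The $r$th term is at least $(1/X_{r+1}-1/X_r)^{-1}$. Apply the Cauchy–Schwarz inequality. ■

Under (2), the $\mathbf w_j$ are orthogonal and $\mathbf g_j\in V_j$. Lemma 1 then gives, for $r<j$,

$$D_r\ge\|\mathbf w_r\|^2+\|\mathbf w_{r+1}\|^2,\qquad2\mathbf g_j'\mathbf w_r\ge\Delta_r-\Delta_j+\|\mathbf w_r\|^2+\|\mathbf w_j\|^2.\tag{11}$$

In particular, $D_r>0$ whenever $\Delta_r>0$.

## Appendix II: Proof of Theorem 1

For $l\ge0$, put $j_l=1+l(n+1)$ and $\Gamma_l=\Delta_{j_l}-\Delta_{j_{l+1}}$. We claim that

$$\Gamma_{l+2k}\le(4\bar\sigma_k/n^2)^{2k}\,\Gamma_l.\tag{12}$$

We may assume that $\Gamma_{l+2k}>0$. All earlier $\Gamma_q$ are then positive as well.

Fix $q$ with $l\le q<l+2k$. Write $i=j_q$, $j=j_{q+2}$, and $X_r=\Delta_r-\Delta_j$, and let $\mathbf h_q=\mathbf g_j-\mathbf g_i\in V_j$. The vectors $\mathbf w_{i+1},\ldots,\mathbf w_{i+n}$ are nonzero, mutually orthogonal, and orthogonal to $V_i$, which contains $\mathbf g_i$. By Bessel's inequality and (11),

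$$\operatorname{dist}(\mathbf h_q,V_i)^2\ge\sum_{r=i+1}^{i+n}\frac{(\mathbf g_j'\mathbf w_r)^2}{\|\mathbf w_r\|^2}\ge\frac14\sum_{r=i+1}^{i+n}\frac{X_r^2}{X_r-X_{r+1}}.$$

Since $X_{i+n+1}=\Gamma_{q+1}$ and $X_{i+1}\le\Gamma_q+\Gamma_{q+1}$, Lemma 3 yields

$$\operatorname{dist}(\mathbf h_q,V_{j_q})^2\ge\frac{n^2}4\,\frac{\Gamma_{q+1}}{\Gamma_q}\,(\Gamma_q+\Gamma_{q+1}).\tag{13}$$

On the other hand, $\mathbf h_q=\mathbf A(\boldsymbol\zeta_j-\boldsymbol\zeta_i)$, and $\|\boldsymbol\zeta_j-\boldsymbol\zeta_i\|^2\le\Gamma_q+\Gamma_{q+1}$ by Lemma 1(a).

The subspace $V_{j_q}$ contains $\mathbf h_{q-2},\mathbf h_{q-4},\ldots$. We can therefore apply Lemma 2 to the $k$ indices $q=l,l+2,\ldots$, and again to the $k$ indices $q=l+1,l+3,\ldots$. Multiplying the two results gives

$$\prod_{q=l}^{l+2k-1}\frac{n^2\Gamma_{q+1}}{4\Gamma_q}\le\bar\sigma_k^{2k}.$$

The product telescopes, which proves (12). As the gains are eventually zero, summing (12) over $l\ge0$ gives (5).

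Finally, let $k$ attain the minimum in (4), and put $M=\Psi_\sigma(\epsilon)/k\ge1$ and $n=\lceil2M\rceil$. Then $4\bar\sigma_k/n^2\le\epsilon^{1/k}$, so the right side of (5) is at most $\epsilon Cm$. Hence, $N(\epsilon)\le2k(n+1)\le8kM$. ■

## Appendix III: Proof of Theorem 2

All three lower bounds are obtained by prescribing the margins first and recovering the data from them.

*Lemma 4:* On a finite probability space with rational probabilities, let $\mathbf f\in\mathbb R^n$ be a random vector, and let $\alpha_j\in-\partial\ell(f_j)$ be random variables. Let $\mathbf G$ be the symmetric matrix with $G_{jr}=\frac12\mathbb E[\alpha_jf_r]$ for $j\le r$, and let $\mathbf M=\mathbb E[\mathbf f\mathbf f']$. Suppose that $\mathbf G$ is positive definite. Then there are a training set and a basis $\mathbf w_1,\ldots,\mathbf w_n$ of its feature space with

$$\sigma_i=\lambda_i(\mathbf G^{-1/2}\mathbf M\mathbf G^{-1/2}),\qquad\frac{F(\mathbf 0)-F(\mathbf w_j)}{Cm}=1-G_{jj}-\mathbb E\ell(f_j).$$

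If $\mathbf G$ is diagonal, the $\mathbf w_j$ are the features under (2). If $\mathbf M$ is diagonal and nonsingular, they are the features under (7).

*Proof:* Choose $m$ so that $m/2$ is a common denominator of the probabilities. Put

$$\mathbf z=(Cm\mathbf G)^{-1/2}\mathbf f,\qquad\mathbf w_j=(Cm\mathbf G)^{1/2}\mathbf e_j,$$

where $\mathbf e_j$ is the $j$th unit vector. Then $\mathbf w_j'\mathbf z=f_j$ and $\mathbf w_j'\mathbf w_r=CmG_{jr}$. For each outcome of probability $\pi$, include $\pi m/2$ copies of both $(\mathbf z,+1)$ and $(-\mathbf z,-1)$. This gives $C\boldsymbol\Phi\boldsymbol\Phi'=\mathbf G^{-1/2}\mathbf M\mathbf G^{-1/2}$.

The expression in braces in (1) is even and convex in $b$, so $F(\mathbf w)=\|\mathbf w\|^2+Cm\,\mathbb E\ell(\mathbf w'\mathbf z)$. Its subgradient $2\mathbf w_j-Cm\,\mathbb E[\alpha_j\mathbf z]$ at $\mathbf w_j$ is orthogonal to $\mathbf w_r$ for all $r\ge j$. Thus, $\mathbf w_j$ minimizes $F$ on $\operatorname{span}\{\mathbf w_j,\ldots,\mathbf w_n\}$. By induction, this span is the feasible set of step $j$ in both cases. ■

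For the squared hinge loss, $\alpha_j=2(1-f_j)_+$, and the gain simplifies to

$$\Delta_j/(Cm)=1-\mathbb E(1-f_j)_+.\tag{14}$$

Let $\mathbf Z$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. The $i$th smallest singular value of $\mathbf I-\mathbf Z$ is

$$2\sin\frac{(2i-1)\pi}{4n+2}\in\Big[\frac{2i}{2n+1},\,2\Big].\tag{15}$$

*1) Construction:* The example is a relative of the tridiagonal functions used for lower bounds in convex optimization [19]. Write $\Psi=\Psi_\tau(\epsilon)$, $\Lambda=\ln(1/\epsilon)$, and $s=\lfloor\Psi/50\rfloor$. If $s=0$, place all patterns at the origin. Otherwise, let $n=2s$ and $\theta_0=e^{-\Lambda/(4s)}$. Take a rational $\theta\in(\theta_0,1)$ close to $\theta_0$, and put $t=\theta/2$.

Draw $q\in\{1,\ldots,n\}$ with probability $p_q\propto\theta^{2q}$, and set

$$\mathbf f=(1,\ldots,1,t,0,\ldots,0)',$$

with $t$ in position $q$. If $j<r$ and $f_r\ne0$, then $f_j=1$. Hence, $\mathbf G$ is diagonal, with $G_{jj}=p_jt(1-t)$. By (14),

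$$\frac{\Delta_s}{Cm}\ge t\Pr(q\ge s)=t\theta^{2s-2}\Pr(q\le s+1)\ge\frac{\theta^{2s}}4>\frac{\sqrt\epsilon}4\ge\epsilon.$$

Therefore, $N(\epsilon)\ge s$.

*2) Spectrum:* We have $\mathbf G^{-1/2}\mathbf M\mathbf G^{-1/2}=\mathbf R'\mathbf R$, where

$$\mathbf R=\frac{t\mathbf I+\theta\mathbf Z(\mathbf I-\theta\mathbf Z)^{-1}}{\sqrt{t(1-t)}}.$$

Let $\nu_i\le2$ be the $i$th smallest singular value of $\mathbf I-\theta\mathbf Z$. Since $t(1-t)\ge\theta/4$, we get $s_i(\mathbf R)\le\sqrt\theta(1+2/\nu_i)\le4\sqrt\theta/\nu_i$. Expanding the squares and using $\|\mathbf Z\mathbf u\|\le\|\mathbf u\|$ shows that

$$\|(\mathbf I-\theta\mathbf Z)\mathbf u\|^2\ge\theta\|(\mathbf I-\mathbf Z)\mathbf u\|^2+(1-\theta)^2\|\mathbf u\|^2.$$

With (15), this gives $\sigma_i\le\min\{100s^2/i^2,\,16\theta/(1-\theta)^2\}$. As $k!\ge(k/e)^k$,

$$\bar\sigma_k\le\min\Big\{\frac{100e^2s^2}{k^2},\ \frac{16\theta}{(1-\theta)^2}\Big\}.\tag{16}$$

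*3) Comparison with $\tau$:* For $k>2s$, we have $\bar\sigma_k=0$. Let $k\le2s$. Every integer $l\in[k,4s]$ is less than $\Psi$, so (4) implies

$$\bar\tau_k\ge\bar\tau_l\ge e^{-\Lambda/l}\Psi^2/l^2\ge2500\,e^{-\Lambda/l}s^2/l^2.$$

There are three cases.

- If $\Lambda\le k$, take $l=k$. Then $\bar\tau_k\ge2500s^2/(ek^2)>100e^2s^2/k^2$.
- If $k<\Lambda\le4s$, take $l=\lceil\Lambda\rceil\le3\Lambda/2$. Then $\bar\tau_k>256s^2/\Lambda^2\ge4/\sinh^2(\Lambda/(8s))=16\theta_0/(1-\theta_0)^2$.
- If $\Lambda>4s$, take $l=4s$. Then $\theta_0<1/e$, and $\bar\tau_k\ge156\,\theta_0>16\theta_0/(1-\theta_0)^2$.

These finitely many inequalities are strict. For $\theta$ close enough to $\theta_0$, (16) therefore gives $\bar\sigma_k\le\bar\tau_k$ for all $k$. ■

## Appendix IV: Proof of Theorem 3

*1) Upper bound:* Assume that $\Delta_{kn}>0$, so that $a_r=\|\mathbf w_r\|^2>0$ for $r\le kn$. For $1\le l\le k$, write $i=(l-1)n$ and $j=ln$, and put

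$$H_l=\sum_{r=i+1}^j\frac1{a_r},\qquad Y_r=a_r+\cdots+a_j.$$

The first inequality of (11) gives $\Delta_r-\Delta_j\ge2Y_r-a_r-a_j$. The second then gives $\mathbf g_j'\mathbf w_r\ge Y_r$ for $r<j$, and equality holds for $r=j$.

Let $u=\lfloor n/2\rfloor$ and $v=i+u+1$. By Bessel's inequality,

$$\operatorname{dist}(\mathbf g_j,V_i)^2\ge\sum_{r=i+1}^v\frac{Y_r^2}{a_r}\ge(u^2+1)Y_v\ge\frac{(u^2+1)(n-u)^2}{H_l}\ge\frac{n^4}{16H_l}.$$

The second step uses Lemma 3 on the first $u$ terms and $a_v\le Y_v$ on the last. The third uses the Cauchy–Schwarz inequality.

Apply Lemma 2 to $\mathbf g_n,\mathbf g_{2n},\ldots,\mathbf g_{kn}$ and use Lemma 1(c). With $H=\sum_lH_l$, the inequality of arithmetic and geometric means gives

$$\frac{kn^4}{16H}\le\frac{\bar\sigma_kCm}4.$$

Lemma 1(b) also gives $\Delta_r\le2\mathbf g_\infty'\mathbf w_r$. Hence, by Bessel's inequality,

$$\Delta_{kn}^2H\le4\|\mathbf g_\infty\|^2\le\sigma_1Cm.$$

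Multiplying the last two inequalities proves (6).

*2) A multiscale random sequence:* Let $n\ge2$ be a power of two, and let $h$ range over $1,2,4,\ldots,n$. Let $\psi_h$ be the tent function that equals one at $h$, vanishes outside $(\lfloor h/2\rfloor,2h)$, and is linear on each side of $h$ within this interval. For integers $u$, the sum $\sum_h\psi_h(u)$ is one if $1\le u\le n$, and zero if $u\le0$.

Draw a scale $h$ with positive rational probability $q_h$, to be chosen below, and a phase $\phi$ uniformly from $\{1,\ldots,2h\}$. Attach an independent uniform sign $\varepsilon_s$ to each starting point $s=\phi,\phi+2h,\ldots$ up to $n$. With $\pi_h=q_h/(2h)$, define $\boldsymbol\chi,\boldsymbol\eta\in\mathbb R^n$ by

$$\chi_r=\varepsilon_s,\qquad\eta_r=\varepsilon_s\psi_h(r-s)/\pi_h\qquad(s\le r<s+2h),$$

and $\chi_r=\eta_r=0$ for $r<\phi$. Both vectors have mean zero, and $\chi_r\eta_r=|\eta_r|$. The probability that the scale is $h$ and a given $s$ is a starting point equals $\pi_h$. Thus, for $j\le r$,

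$$\mathbb E[\chi_j\eta_r]=\sum_{s=1}^j\sum_h\psi_h(r-s)=\begin{cases}j,&r>j,\\ j-1,&r=j.\end{cases}\tag{17}$$

Similarly, $\boldsymbol\Sigma=\mathbb E[\boldsymbol\eta\boldsymbol\eta']=\sum_h\pi_h^{-1}\mathbf T_h\mathbf T_h'$, where $\mathbf T_h=\sum_{u\ge1}\psi_h(u)\mathbf Z^u$.

*3) Training set:* Take a rational $\omega\in(0,1/n]$, and apply Lemma 4 to the following mixture:

- with probability $1/2$, $f_j=1-\omega\eta_j$ and $\alpha_j=(1+\chi_j)/2$ for all $j$;
- with probability $1/4$, $f_j=1$ and $\alpha_j=\omega j$ for all $j$;
- with probability $1/4$, $f_j=-1$ and $\alpha_j=1$ for all $j$.

In each case, $\alpha_j\in-\partial\ell(f_j)$. For $j\le r$, we have $\mathbb E[\alpha_jf_r]=\frac\omega4(j-\mathbb E[\chi_j\eta_r])$, so $\mathbf G=(\omega/8)\mathbf I$ by (17). Since $\mathbb E|\eta_j|=j-1$,

$$\frac{\Delta_j}{Cm}=1-\frac\omega8-\frac{\omega(j-1)}4-\frac12\ge\frac14\qquad(j\le n).$$

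Hence, $N(1/16)=n$. Moreover, $\mathbf M=\mathbf 1\mathbf 1'+\frac12\omega^2\boldsymbol\Sigma$, so Weyl's inequalities give

$$\sigma_1\le8n/\omega+4\omega\lambda_1(\boldsymbol\Sigma),\qquad\sigma_{i+1}\le4\omega\lambda_i(\boldsymbol\Sigma).\tag{18}$$

*4) Spectrum:* The values of $\psi_h$ at the integers sum to at most $h$, so $\|\mathbf T_h\|\le h$. The absolute values of its second differences sum to at most $6/h$. Therefore, $\mathbf T_h=\mathbf P^2\mathbf B_h$, where $\mathbf P=(\mathbf I-\mathbf Z)^{-1}$ and $\|\mathbf B_h\|\le6/h$.

Put $y=n/i$. By (15), $s_i(\mathbf P^2)\le s_{\lceil i/2\rceil}(\mathbf P)^2\le9y^2$. On a subspace of codimension $i-1$, we thus have

$$\|\mathbf T_h'\mathbf u\|\le\min\{h,\,54y^2/h\}\|\mathbf u\|$$

for all $h$ simultaneously. The minimax principle gives

$$\lambda_i(\boldsymbol\Sigma)=O\Big(\sum_{h\le y}\frac{h^3}{q_h}+y^4\sum_{h>y}\frac1{hq_h}\Big).$$

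Let $\gamma=\min\{a,7/2\}$ and $Q=\sum_hh^{3-\gamma}$. Choose $q_h$ within a factor of two of $h^{3-\gamma}/Q$. As $0<\gamma<4$, both sums are geometric, and

$$\lambda_i(\boldsymbol\Sigma)=O(Qy^\gamma)=O(Qn^ai^{-a})=O(Wi^{-a}).$$

Here, $W=n^{\max\{a,3\}}$ if $a\ne3$ and $W=n^3\log_2n$ if $a=3$. The constants depend only on $a$.

Finally, choose $\omega$ between $\frac12\sqrt{n/W}$ and $\sqrt{n/W}\le1/n$. By (18), $\sigma_i=O(\sqrt{nW}\,i^{-a})$ for all $i$. Taking the largest power of two $n$ for which this bound is at most $\kappa i^{-a}$ completes the proof. ■

## Appendix V: Proof of Theorem 4

*1) Upper bound:* Let $k\ge0$, $n\ge1$, and $T=4k+2n$. We show that

$$\Delta_T\le8Cm\,\sigma_{k+1}/n^2.\tag{19}$$

Assume that $\Delta_T>0$. By (7), the vectors $\mathbf v_j=\mathbf A'\mathbf w_j$ are orthogonal. Lemma 1(b) gives $\Delta_j\le2\boldsymbol\zeta_\infty'\mathbf v_j$. Hence, $\mathbf v_j\ne\mathbf 0$ for $j\le T$, and

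$$\sum_{j\le T}\Delta_j^2/\|\mathbf v_j\|^2\le4\|\boldsymbol\zeta_\infty\|^2\le4Cm.$$

Let $\boldsymbol\Pi$ project onto the leading $\min\{k,m\}$ eigenvectors of $\mathbf K$. For the $2k+n$ odd indices $j<T$, the unit vectors $\mathbf u_j$ along $\mathbf v_j-\mathbf v_{j+1}$ are orthonormal. Thus, $\sum_j\|\boldsymbol\Pi\mathbf u_j\|^2\le k$, and there is a set $J$ of $n$ such indices with $\|\boldsymbol\Pi\mathbf u_j\|^2\le1/2$. For $j\in J$, Lemma 1(a) gives

$$\|\mathbf v_j\|^2\le\|\mathbf v_j-\mathbf v_{j+1}\|^2\le2\|(\mathbf I-\boldsymbol\Pi)\mathbf A'(\mathbf w_j-\mathbf w_{j+1})\|^2\le2\sigma_{k+1}D_j.$$

Arguing as in Lemma 3,

$$8Cm\,\sigma_{k+1}\ge\sum_{j\in J}\frac{\Delta_j^2}{D_j}\ge\frac{n^2}{\sum_{j\in J}(1/\Delta_{j+1}-1/\Delta_j)}\ge n^2\Delta_T.$$

This proves (19). Taking $n=\lfloor\sqrt{8\sigma_{k+1}/\epsilon}\rfloor+1$ gives $N(\epsilon)\le4k+1+2\sqrt{8\sigma_{k+1}/\epsilon}$, which implies (8).

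*2) Lower bound:* Let $n=\lfloor\frac1{90}\min_k(k+\sqrt{\tau_k})\rfloor$, and assume that $n\ge1$. Then $\sqrt{\tau_n}\ge89n$. Draw $q$ uniformly from $\{1,\ldots,n\}$. Set $f_r=1$ for $r<q$, and independently choose

$$(f_q,\ldots,f_n)=\begin{cases}(\tfrac12,\tfrac12,\ldots,\tfrac12),&\text{with probability }28/30,\\ (P_q,-2,\ldots,-2),&\text{with probability }1/30,\\ (Q_q,0,\ldots,0),&\text{with probability }1/30,\end{cases}$$

where $P_q=30n-q/2$ and $Q_q=2+37q/2$. Both numbers lie in $[1,30n]$. For $j<r$, summing the three cases over $q$ gives

$$\begin{aligned}30n\,\mathbb E[f_jf_r]={}&(28n-14r-7j)\\&+(n-3r+6j-2-2P_j+P_r)\\&+(n-r+Q_r)=0.\end{aligned}$$

Hence, $\mathbf M$ is diagonal, with $0<M_{jj}\le4+60n\le64n$. For $j\le r$,

$$30n\,G_{jr}=7j-6(j-1)=j+6.$$

The matrix $[\min\{j,r\}]$ equals $\mathbf P\mathbf P'$ with $\mathbf P=(\mathbf I-\mathbf Z)^{-1}$, so its eigenvalues are at least $1/4$. Those of $\mathbf G$ are therefore at least $1/(120n)$.

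Lemma 4 now yields a training set of rank $n$ with $\sigma_1\le7680n^2\le\tau_n$. Thus, $\sigma_j\le\tau_j$ for all $j$. By (14),

$$\frac{\Delta_j}{Cm}=1-\frac{14j+4(j-1)}{30n}\ge\frac25\qquad(j\le n),$$

and so $N(1/16)\ge n$. ■

## Appendix VI: Proof of Theorem 5

Let $k$ attain the minimum defining $\Psi^+$, and put $n=\lceil4\Psi^+/k\rceil\le5\Psi^+/k$.

First, we bound the error of one step. Holding the bias fixed and using the smoothness of $\ell$ gives

$$\Delta_r\le-\|\mathbf w_r\|^2+2\mathbf g_r'\mathbf w_r+\|\mathbf A'\mathbf w_r\|^2\le(1+\sigma_1)\|\mathbf w_r\|^2.$$

By (9) and strong convexity, $\|\tilde{\mathbf w}_r-\mathbf w_r\|^2\le\|\mathbf w_r\|^2/(6\Psi^+)$. Let $\mathbf p_r$ be the projection of $\mathbf w_r$ onto the span of $\tilde{\mathbf w}_r$. The $\mathbf p_r$ are mutually orthogonal. Since $6\Psi^+-1\ge n$ and $\mathbf w_{r+1}\perp\tilde{\mathbf w}_r$,

$$n\|\mathbf w_r-\mathbf p_r\|^2\le\|\mathbf p_r\|^2\le\|\mathbf w_r-\mathbf w_{r+1}\|^2\le D_r.\tag{20}$$

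If $\Delta_r>0$, then $\mathbf p_r\ne\mathbf 0$, so $D_r>0$ and $\dim V_r>\dim V_{r-1}$. The gains are therefore eventually zero.

Now follow Appendix II with $j_l=1+ln$, using $\mathbf v_j=\mathbf g_j-\mathbf w_j\in V_{j-1}$ in place of $\mathbf g_j$. Suppose that $\Gamma_{q+1}>0$. Put $i=j_q$, $j=j_{q+2}$, and $X_r=\Delta_r-\Delta_j$, and define

$$\mathbf u=\sum_{r=i}^{i+n-1}\frac{X_r}{D_r}\mathbf w_r,\qquad Q=\sum_{r=i}^{i+n-1}\frac{X_r^2}{D_r}.$$

Then $\mathbf u\perp V_{i-1}$, and $2\mathbf v_j'\mathbf u\ge Q$ by Lemma 1(b). Split each $\mathbf w_r$ into $\mathbf p_r$ and $\mathbf w_r-\mathbf p_r$. By (20), each of the two resulting sums has norm at most $\sqrt Q$, using orthogonality for the first and the Cauchy–Schwarz inequality for the second. Hence, $\|\mathbf u\|\le2\sqrt Q$, and Lemma 3 gives

$$\operatorname{dist}(\mathbf v_j-\mathbf v_i,V_{i-1})^2\ge\frac Q{16}\ge\frac{n^2}{16}\,\frac{\Gamma_{q+1}}{\Gamma_q}\,(\Gamma_q+\Gamma_{q+1}).$$

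Moreover,

$$\mathbf v_j-\mathbf v_i=[\mathbf A\ \ \mathbf I]\begin{bmatrix}\boldsymbol\zeta_j-\boldsymbol\zeta_i\\ \mathbf w_i-\mathbf w_j\end{bmatrix}\in V_{j-1}.$$

By Lemma 1(a), the stacked vector has squared norm at most $\Gamma_q+\Gamma_{q+1}$. The $r$th squared singular value of $[\mathbf A\ \ \mathbf I]$ is at most $1+\sigma_r$. Apply Lemma 2 to the two parity classes, with the subspaces $V_{j_q-1}$. Telescoping and summing as in Appendix II, we obtain

$$\Delta_{2kn+1}\le\Delta_1\prod_{r=1}^k\Big(\frac{16(1+\sigma_r)}{n^2}\Big)^2\le\epsilon^2Cm.$$

Thus, $N(\epsilon)\le2kn\le10\Psi^+$. ■
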